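\documentclass[conference,10pt]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the Hierarchical Restricted Isometry Property of AFDM Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the theorem of Benzine, Bemani, Ksairi and Slock according to which polylogarithmically many affine frequency division multiplexing (AFDM) pilots provide a hierarchical restricted isometry for doubly sparse channels. We show that the statement is false if its blocks are the delay taps. When the blocks are the delay-Doppler diagonals, as in the original argument, we prove it with the announced number of pilots and success probability. The proof is short and quotes no result on random matrices. It combines a multiplicative-weights approximation with one telescoping sum and one exponential moment.
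\end{abstract}

\section{Introduction}
Wireless channels that are sparse in both delay and Doppler can be estimated from few pilots when the waveform is affine frequency division multiplexing (AFDM) \cite{afdm}. This was shown in \cite{gc} for a known channel support. For an unknown support, \cite[Theorem 1]{source} states that the pilot measurement matrix has the hierarchical restricted isometry property (HiRIP) of \cite{hier}. The statement reappears, with a better probability, as \cite[Theorem 2]{journal}. The argument outlined in \cite{source} groups the channel coefficients into diagonals and then relies on two external results: a HiRIP theorem for Kronecker products \cite{hier}, and the theorem of Haviv and Regev on subsampled Fourier matrices \cite[Theorem 4.5]{hr}.

The second result carries the difficulty. Its proof uses Maurey nets, level sets and a treatment of exceptional coordinates. For $K$ columns, sparsity $r$ and distortion $\delta$, it requires of the order of $\delta^{-2}\log^2(1/\delta)\,r\log^2(r/\delta)\log K$ rows. At the sparsity used in \cite{source}, this exceeds the announced number of pilots by a factor $\log(r/\delta)$. Burstein, Iosevich and Krause \cite{bik} recently removed such a factor by \emph{entropic descent}, in which a single relative entropy pays for the corrections made to an approximation at all scales. Their proof \cite[Sections 2--4]{bik} goes through threshold labels, rounding to a geometric grid and a count of correction records. It gives a dependence $\delta^{-5}$, which is too large here, and they remark that further work yields $\delta^{-2}\log(2/\delta)$ \cite[Remark 1.7]{bik}. In \cite{bik2} they combine the descent with a Rademacher estimate and symmetrization for a related selection problem.

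The descent used below is theirs, in a stripped-down form, and its update rule goes back to \cite{winnow}. Telescoping the squares of successive approximations is borrowed from \cite[Section 4]{hr}, and symmetrization with a negative quadratic offset from \cite{offset,krv}. What we add is the way the increments are controlled. Each is charged its exact log-moment generating function, $\log\cosh$, which is quadratic near zero and linear at infinity. The charges can then be summed over all scales, one coordinate at a time. No level sets, rounding, exceptional coordinates or last scale are needed.

\subsection{Contributions}
I) A dimension count shows that \cite[Theorem 1]{source} cannot hold with delay taps as blocks, which is its literal reading. II) With diagonals as blocks, the theorem is proved with the pilot count of \cite{source} and the probability of \cite{journal}, uniformly over a class of vectors larger than the one in \cite[Appendix B]{source}. III) The proof includes the required Fourier estimate. Its only tools are Hoeffding's lemma and the inequalities of Jensen and Markov.

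\subsection{Notations}
Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, $(t)_+\triangleq\max(t,0)$, and $(\cdot)_N$ is reduction modulo $N$. A vector is $r$-sparse if at most $r$ of its entries are non-zero. The relative entropy of two distributions on a finite set is $D(\mu\|\nu)\triangleq\sum_v\mu(v)\log\frac{\mu(v)}{\nu(v)}\geq0$. Hoeffding's lemma states that $\log\E e^{tX}\leq t\E X+t^2/2$ for real $t$ and $X\in[-1,1]$.

\section{Background: AFDM}
An AFDM frame \cite{afdm} has an even length $N$. Its $k$-th symbol $x_k$ modulates the chirp
\[
N^{-1/2}e^{\imath2\pi(c_2k^2+kn/N+c_1n^2)},\quad n=0,\dots,N-1,
\]
and a prefix absorbs the delay spread. The receiver correlates the frame with the same chirps to obtain $y_0,\dots,y_{N-1}$. Throughout, $|c_1|=\frac{P}{2N}$ for a positive integer $P$.

\section{Background: Hierarchical sparsity}
\begin{definition}[Hierarchical sparsity and HiRIP, \cite{hier}]
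Fix a partition of the coordinates into blocks. A vector is $(s_1,s_2)$-sparse if its support meets at most $s_1$ blocks, each in at most $s_2$ points. The HiRIP constant of $\mathbf{A}$ at these levels is the maximum of $\left|\|\mathbf{A}\mathbf{z}\|^2-1\right|$ over $(s_1,s_2)$-sparse unit vectors $\mathbf{z}$.
\end{definition}

\section{System model}
\subsection{Doubly sparse channels}
We use the model of \cite{source}. The channel is the vector $\boldsymbol{\alpha}=[\alpha_{l,q}I_{l,q}]$, indexed by delays $0\leq l<L$ and Doppler shifts $|q|\leq Q$, with $Q\geq1$. The $\alpha_{l,q}$ are complex gains, and $I_{l,q}=I_lI_q^{(l)}$ is a product of Bernoulli variables with parameters $p_{\rm d}$ and $p_{\rm D}$. The sparsity levels are $s_{\rm d}\triangleq p_{\rm d}L$ and $s_{\rm D}\triangleq p_{\rm D}(2Q+1)$. From now on, $P$ is the least positive integer for which
\begin{equation}
\label{eq:W}
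W\triangleq(L-1)P+2Q+1\geq s_{\rm d}s_{\rm D}.
\end{equation}

\subsection{Hierarchical sparsity along diagonals}
The grid is partitioned into the \emph{diagonals}
\[
\mathcal{D}_d\triangleq\{(l,q):q-2Nc_1l=d\},
\]
where $d$ runs over $W$ consecutive integers. Along a diagonal, the delays are consecutive and the Doppler shifts are spaced by $P$. The longest diagonal therefore has
\[
K\triangleq\min\left(L,\left\lfloor\tfrac{2Q}{P}\right\rfloor+1\right)\leq K_0\triangleq2\left\lceil\tfrac{Q}{P}\right\rceil+1
\]
points. Only one property of the channel law is needed.
\begin{assumption}
\label{as:channel}
On each diagonal, the $I_{l,q}$ are mutually independent and have mean $p_{\rm d}p_{\rm D}$.
\end{assumption}
This follows from Assumptions 1 and 2 of \cite{source}, where we understand the tap indicators and the Doppler patterns to be jointly independent, as the Chernoff bound invoked there requires. It is also a special case of \cite[Assumption 1]{gc}.
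\begin{lemma}
\label{lem:load}
Let $s\geq1$ be an integer. Under Assumption \ref{as:channel}, $\boldsymbol{\alpha}$ is $(W,s)$-sparse with respect to the diagonals with probability at least $1-s_{\rm d}s_{\rm D}(3e/s)^s$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:load}.
\end{proof}

\subsection{AFDM pilot measurements}
With $m=(k-q+2Nc_1l)_N$ and noise $w_k$, the AFDM input-output relation \cite{afdm} is
\begin{equation}
\label{eq:io}
y_k=\sum_{l,q}\alpha_{l,q}I_{l,q}e^{\imath2\pi(c_1l^2-\frac{ml}{N}+c_2(m^2-k^2))}x_m+w_k.
\end{equation}
A pilot at index $m_p$ is thus received through $\mathcal{D}_d$ at index $(m_p+d)_N$. Collecting these samples for all $d$ and for $p=1,\dots,N_{\rm p}$ gives $\mathbf{y}_{\rm p}=\mathbf{M}_{\rm p}\boldsymbol{\alpha}+\mathbf{w}_{\rm p}$. Guard intervals keep the echoes of distinct pilots apart. (The variant with overlapping guards, mentioned in a footnote of \cite{source}, is not considered.)

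The statement in \cite{source} leaves the law of the pilots implicit. Its proof applies a theorem on independent uniform rows of a normalized Fourier matrix of order $K_0$. This is the case $R=K_0$ of the following assumption.
\begin{assumption}
\label{as:pilots}
For some divisor $R$ of $N$ with $K\leq R\leq N/W$, the indexes $m_p$ are independent and uniform on the $R$ multiples of $N/R$ in the frame. Each draw contributes energy $1/N_{\rm p}$, so an index drawn $t$ times carries one pilot of energy $t/N_{\rm p}$. The pilot phases are arbitrary.
\end{assumption}
Given $\mathbf{z}=[z_{l,q}]$, list the numbers $e^{\imath2\pi c_1l^2}z_{l,q}$, $(l,q)\in\mathcal{D}_d$, by increasing delay, and pad them with zeros to get $\mathbf{z}_d\in\mathbb{C}^K$. Let
\[
\mathbf{F}\triangleq N_{\rm p}^{-1/2}\left[e^{-\imath2\pi m_pj/N}\right]_{1\leq p\leq N_{\rm p},\;0\leq j<K}.
\]
Distinct pilots are at least $W$ apart. By \eqref{eq:io}, the entry of $\mathbf{M}_{\rm p}\mathbf{z}$ at $(m_p+d)_N$ therefore equals $\sqrt{t}\,[\mathbf{F}\mathbf{z}_d]_p$ up to a known phase, where $t$ is the multiplicity of $m_p$. Hence
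\begin{equation}
\label{eq:split}
\|\mathbf{M}_{\rm p}\mathbf{z}\|^2=\sum_d\|\mathbf{F}\mathbf{z}_d\|^2,\qquad\|\mathbf{z}\|^2=\sum_d\|\mathbf{z}_d\|^2.
\end{equation}

\section{Compressed-sensing guarantees for AFDM}
\subsection{Choice of the blocks}
Write $\delta_{s_1,s_2}$ for the HiRIP constant of $\mathbf{M}_{\rm p}$ when the blocks are the delay taps, and $\tilde\delta_{s_1,s_2}$ when they are the diagonals. The theorem in \cite{source} is worded in terms of the former, while its proof bounds a constant of the latter kind. The two cannot be interchanged.
\begin{proposition}
\label{prop:false}
Let $s_{\rm d},s_{\rm D}$ be positive integers. For any pilot values and indexes, $N_{\rm p}<\min(s_{\rm d},K)$ implies $\delta_{s_{\rm d},s_{\rm D}}\geq1$.
\end{proposition}
\begin{proof}
Take $N_{\rm p}+1$ points on a longest diagonal $\mathcal{D}_d$. Their columns vanish outside the rows $(m_p+d)_N$, so they are linearly dependent. The resulting null vector is $(s_{\rm d},1)$-sparse with respect to the delay taps.
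\end{proof}
For example, let $b\geq3$ be odd, $L=2Q+1=b^2$, $s_{\rm d}=b$ and $s_{\rm D}=b+1$. Then $P=1$ and $K=L$, so $\delta_{s_{\rm d},s_{\rm D}}<1$ requires $\sqrt{L}$ pilots. The count announced in \cite{source} is $O(\log^2L\,\log\log L)$ for fixed $\delta$. The literal statement is thus false, and we prove the diagonal one.

\subsection{Analyzing the AFDM measurement matrix}
\begin{theorem}[HiRIP along diagonals]
\label{th:main}
There is an absolute constant $C$ such that the following holds for $L\geq C$ and $0<\delta\leq1/e$. Set
\[
\Lambda\triangleq\log\frac{\log(LP)}{\delta},\qquad s\triangleq\left\lceil\log(LP)\log\frac1\delta\right\rceil.
\]
(a) Under Assumption \ref{as:pilots}, if
\begin{equation}
\label{eq:Np}
N_{\rm p}\geq\frac{C}{\delta^2}\log^2\frac1\delta\,\log\frac{\log(LP)}{\delta}\,\log(LP)\log K_0,
\end{equation}
then $\tilde\delta_{W,3s}\leq\delta$ with probability at least $1-2e^{-\Lambda\log K_0}$.

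\noindent(b) Under Assumption \ref{as:channel}, $\boldsymbol{\alpha}$ is $(W,s)$-sparse with respect to the diagonals with probability at least $1-s_{\rm d}s_{\rm D}(LP)^{-\Lambda/4}$.
\end{theorem}
Condition \eqref{eq:Np} is that of \cite{source}, with $\log K_0$ written for $\log(Q/P)$. The two have the same order when $Q\geq2P$, and the former always stays positive. The exponent in (a) is that of \cite{journal}, and is at least the exponent $\log K_0\log(1/\delta)$ of \cite{source}. The blocks in \cite[Appendix B]{source} are $(L-1)P+1$ unions of diagonals, each with at most $(1+\epsilon)\log(LP)$ non-zero entries for a small $\epsilon$. All such vectors are covered by (a).

That class allows only $O(LP\log(LP))$ paths, while the probability in (b) tends to one whenever $s_{\rm d}s_{\rm D}\leq(LP)^{O(1)}$. If $Q\leq(LP)^{O(1)}$, then for large $L$ the events in (a) and (b) hold together with probability $1-e^{-\Omega(\Lambda\log K_0)}$.

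Finally, a diagonal meets each tap at most once, so $\delta_{s_{\rm d},s_{\rm D}}\leq\tilde\delta_{W,\min(s_{\rm d},K)}$. Part (a) thus gives the literal statement as well whenever $\min(s_{\rm d},K)\leq3s$.
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

\begin{corollary}[Recovery guarantee]
Run hierarchical hard thresholding pursuit \cite{hier} with levels $(W,s)$, taking the padded diagonals $\boldsymbol{\alpha}_d$ as the unknown blocks. On the events of Theorem \ref{th:main}, the error after $k$ iterations started from zero is at most $\rho^k\|\boldsymbol{\alpha}\|+\tau\|\mathbf{w}_{\rm p}\|$, for constants $\rho<1$ and $\tau$.
\end{corollary}
\begin{proof}
By \cite[Theorem 1]{hier}, this bound holds for every $(s_1,s_2)$-sparse vector if the HiRIP constant at levels $(3s_1,2s_2)$ is below $1/\sqrt3$. Some diagonal has $K$ points, so by \eqref{eq:split} padding does not change that constant. It is at most $\tilde\delta_{W,3s}\leq1/e$.
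\end{proof}

\section{Conclusions}
The polylogarithmic pilot count announced for AFDM is valid once hierarchical sparsity is measured along the delay-Doppler diagonals, and it admits a short elementary proof. With delay taps as blocks, at least $\min(s_{\rm d},K)$ pilots are necessary. Overlapping guard intervals and off-grid Doppler shifts break the decomposition \eqref{eq:split} and remain to be studied.

\appendices
\section{Proof of Lemma \ref{lem:load}}
\label{app:load}
Let $\theta\triangleq p_{\rm d}p_{\rm D}$. The value $P=2Q+1$ satisfies \eqref{eq:W}, so $P\leq2Q+1$. Since $KP\leq2Q+P$ and $K\leq L$,
\[
KW\leq(2Q+P)L+L(2Q+1)\leq3L(2Q+1).
\]
Also $\theta L(2Q+1)=s_{\rm d}s_{\rm D}\leq W$, whence $K\theta\leq3$. The probability that some diagonal has $s+1$ active points is thus at most
\[
\sum_d\binom{|\mathcal{D}_d|}{s+1}\theta^{s+1}\leq\frac{(K\theta)^s}{s!}\sum_d|\mathcal{D}_d|\theta\leq\left(\frac{3e}{s}\right)^{s}s_{\rm d}s_{\rm D}.
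\]

\section{Proof of Theorem \ref{th:main}}
\label{app:main}
We prove an inequality for random signs, deduce that $\mathbf{F}$ is a restricted isometry, and substitute the parameters.

\begin{lemma}
\label{lem:signs}
Let $\mathcal{F}$ be the convex hull of a list of $V\geq4$ vectors in $[-1,1]^n$, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. If $0<\lambda\leq1/e$ and $\gamma\geq100\lambda\log(1/\lambda)$, then
\[
\E\exp\Big(3\lambda\sup_{\mathbf{f}\in\mathcal{F}}\sum_i(\varepsilon_i-\gamma)f_i^2\Big)\leq e^{9\log V\log(6n)}.
\]
\end{lemma}
\begin{proof}
\emph{Descent.} Consider words over the $2n+1$ letters $\#$ and $(i,\sigma)$, where $1\leq i\leq n$ and $\sigma=\pm1$. A word is read from left to right, starting at stage $j=1$ with the uniform distribution $\nu$ on the listed vectors $\mathbf{v}$.
\begin{itemize}
\item The letter $(i,\sigma)$ multiplies each $\nu(\mathbf{v})$ by $e^{\sigma2^{-j}v_i}$ and renormalizes $\nu$.
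\item The letter $\#$ outputs $\mathbf{g}^{(j)}\triangleq\E_\nu\mathbf{v}$ and increases $j$ by one.
\end{itemize}
Any $\mathbf{f}\in\mathcal{F}$ equals $\E_\mu\mathbf{v}$ for some distribution $\mu$. Encode it by repeatedly writing a letter $(i,\sigma)$ with $\sigma(f_i-\E_\nu v_i)>2^{-j}$ if there is one, and $\#$ otherwise. By Hoeffding's lemma, each such letter $(i,\sigma)$ decreases $D(\mu\|\nu)$ by
\begin{align*}
\sigma2^{-j}f_i-\log\E_\nu e^{\sigma2^{-j}v_i}
&\geq\sigma2^{-j}(f_i-\E_\nu v_i)-\tfrac12 4^{-j}\\
&\geq\tfrac12 4^{-j}.
\end{align*}
Initially $D(\mu\|\nu)\leq\log V$. The numbers $\ell_j$ of these letters at stage $j$ therefore satisfy $\sum_j4^{-j}\ell_j\leq2\log V$. In particular every stage ends, and it ends with $|f_i-g_i^{(j)}|\leq2^{-j}$ for all $i$. Let $\omega_j$ be the word written up to and including the $j$-th $\#$. Its length is $|\omega_j|=\sum_{k\leq j}(\ell_k+1)$, so
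\begin{equation}
\label{eq:length}
\sum_{j\geq1}4^{-j}|\omega_j|=\frac43\sum_{j\geq1}4^{-j}(\ell_j+1)\leq3\log V.
\end{equation}

\emph{Telescoping.} For any word $\omega$ that ends with its $j$-th $\#$, put $h_i^{(0)}\triangleq0$, $h_i^{(k)}\triangleq(|g_i^{(k)}|-2^{-k})_+^2$ for $1\leq k\leq j$, and
\[
u_i(\omega)\triangleq\lambda4^j\big(h_i^{(j)}-h_i^{(j-1)}\big).
\]
These numbers depend on the word alone. Along the encoding of $\mathbf{f}$, the square root of $h_i^{(j)}$ lies between $|f_i|-2\cdot2^{-j}$ and $|f_i|$. Thus
\[
0\leq f_i^2-h_i^{(j)}\leq\min\big(f_i^2,\,4\cdot2^{-j}|f_i|\big),\qquad j\geq0.
\]
Fix $i$ and let $t_j\triangleq2^j|f_i|$. It follows that
\begin{equation}
\label{eq:tele}
\sum_{j\geq1}4^{-j}u_i(\omega_j)=\lambda f_i^2,\quad|u_i(\omega_j)|\leq\lambda\min(t_j^2,8t_j).
\end{equation}
For $f_i\neq0$ we have $4^{-j}=f_i^2/t_j^2$, and the bound $\log\cosh u\leq\min(u^2/2,|u|)$ gives
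\[
4^{-j}\log\cosh u_i(\omega_j)\leq f_i^2\min\Big(\frac{\lambda^2t_j^2}{2},\,32\lambda^2,\,\frac{8\lambda}{t_j}\Big).
\]
Use the three terms for $t_j\leq1$, for $1<t_j\leq1/\lambda$ and for $t_j>1/\lambda$, respectively. Since $t_j$ doubles at each step, they sum to at most $\lambda^2$, $32\lambda^2(1+\log_2\frac1\lambda)$ and $16\lambda^2$. The total is at most $100\lambda^2\log\frac1\lambda$, so
\begin{equation}
\label{eq:cosh}
\sum_{j\geq1}4^{-j}\log\cosh u_i(\omega_j)\leq\lambda\gamma f_i^2.
\end{equation}
If $f_i=0$, both sides vanish.

\emph{Exponential moment.} Summing over all words that end with $\#$, define
\[
Z\triangleq\sum_\omega(6n)^{-|\omega|}\prod_i\frac{e^{\varepsilon_iu_i(\omega)}}{\cosh u_i(\omega)}.
\]
Each product has mean one and there are at most $(3n)^k$ words of length $k$, so $\E Z\leq1$. Since $Z$ dominates each of its terms,
\[
\sum_i\varepsilon_iu_i(\omega)\leq\log Z+|\omega|\log(6n)+\sum_i\log\cosh u_i(\omega).
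\]
Take $\omega=\omega_j$, multiply by $4^{-j}$ and sum over $j\geq1$. By \eqref{eq:length}, \eqref{eq:tele} and \eqref{eq:cosh},
\[
\lambda\sum_i(\varepsilon_i-\gamma)f_i^2\leq\tfrac13\log Z+3\log V\log(6n).
\]
The right-hand side does not depend on $\mathbf{f}$. Multiply by $3$, exponentiate and use $\E Z\leq1$.
\end{proof}

\begin{lemma}
\label{lem:rip}
Let $\mathbf{a}_1,\dots,\mathbf{a}_n\in\mathbb{C}^K$ be i.i.d., with entries of modulus at most one and $\E|\mathbf{a}_i^{\rm T}\mathbf{x}|^2=\|\mathbf{x}\|^2$ for all $\mathbf{x}$. Let $r\geq1$, $0<\delta\leq1/e$ and $T\triangleq C_0r\delta^{-2}\log(1/\delta)$, for a suitable absolute constant $C_0$. Outside an event of probability at most
\[
2\exp\big(9\log(4K)\log(6n)-n/T\big),
\]
every $r$-sparse unit vector $\mathbf{x}$ has $\big|\frac1n\sum_i|\mathbf{a}_i^{\rm T}\mathbf{x}|^2-1\big|\leq\delta$.
\end{lemma}
\begin{proof}
The values $\gamma\triangleq\delta/4$ and $\lambda\triangleq10^{-4}\delta/\log(1/\delta)$ are admissible in Lemma \ref{lem:signs}. Let $\mathcal{B}$ be the convex hull of the $4K$ vectors $\pm\mathbf{e}_k,\pm\imath\mathbf{e}_k$, where $(\mathbf{e}_k)$ is the standard basis. For $\sigma=\pm1$, put
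\[
Y_\sigma\triangleq\sup_{\mathbf{x}\in\mathcal{B}}\sum_i\big[(\sigma-\gamma)|\mathbf{a}_i^{\rm T}\mathbf{x}|^2+(-\sigma-\gamma)\|\mathbf{x}\|^2\big].
\]
Let $(\mathbf{b}_i)$ be an independent copy of $(\mathbf{a}_i)$. By Jensen's inequality, replacing $\|\mathbf{x}\|^2$ with $|\mathbf{b}_i^{\rm T}\mathbf{x}|^2$ in the $i$-th term can only increase $\E e^{3\lambda Y_\sigma/4}$. Exchanging $\mathbf{a}_i$ and $\mathbf{b}_i$ then flips $\sigma$ in that term and preserves the joint law. We may therefore replace $\sigma$ with independent uniform signs $\varepsilon_i$, which gives $\E e^{3\lambda Y_\sigma/4}\leq\E e^{3\lambda Y/4}$ for
\[
Y\triangleq\sup_{\mathbf{x}\in\mathcal{B}}\sum_i\big[(\varepsilon_i-\gamma)|\mathbf{a}_i^{\rm T}\mathbf{x}|^2+(-\varepsilon_i-\gamma)|\mathbf{b}_i^{\rm T}\mathbf{x}|^2\big].
\]
Separating the two samples, and real from imaginary parts, bounds $Y$ by a sum of four suprema $X_1,\dots,X_4$. Given the samples, each has the form in Lemma \ref{lem:signs} with $V=4K$. By convexity,
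\[
\E e^{3\lambda Y_\sigma/4}\leq\frac14\sum_{k=1}^4\E e^{3\lambda X_k}\leq e^{9\log(4K)\log(6n)}.
\]
Choose $C_0$ so that $1/T=3\lambda\gamma/(8r)$. By Markov's inequality, both $Y_1$ and $Y_{-1}$ are at most $\gamma n/(2r)$ outside an event of the stated probability.

In that case, let $\mathbf{x}$ be an $r$-sparse unit vector and $S\triangleq\frac1n\sum_i|\mathbf{a}_i^{\rm T}\mathbf{x}|^2$. The vector $\mathbf{x}$ has at most $2r$ non-zero real coordinates, so $\mathbf{x}/\sqrt{2r}\in\mathcal{B}$. Hence $|S-1|-\gamma(S+1)\leq\gamma$, and so $|S-1|\leq3\gamma/(1-\gamma)\leq\delta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a) Since $R\geq K$, we have $\E e^{-\imath2\pi m_pj/N}=0$ for $0<|j|<K$. Lemma \ref{lem:rip} thus applies to the rows of $\sqrt{N_{\rm p}}\,\mathbf{F}$, with $n=N_{\rm p}$ and $r=3s$. By \eqref{eq:split}, its conclusion gives $\tilde\delta_{W,3s}\leq\delta$.

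To bound the probability, let $\beta\triangleq18\log(4K)$. As $\log(6n)\leq\log(6T\beta)+n/(T\beta)$, the exponent in the lemma is at most
\[
\frac\beta2\log(6T\beta)-\frac{n}{2T}.
\]
From $K\leq L$ we get $T\beta=O(\delta^{-4}\log^2(LP))$, and from $K\leq K_0$ we get $\beta=O(\log K_0)$. The first term is therefore $O(\Lambda\log K_0)$. Since $r\leq6\log(LP)\log\frac1\delta$, condition \eqref{eq:Np} gives $n/T\geq\frac{C}{6C_0}\Lambda\log K_0$. For large $C$, the exponent is at most $-\Lambda\log K_0$.

(b) For large $C$ we have $s\geq\log(LP)\geq(3e)^2$, so
\begin{align*}
s\log\frac{s}{3e}&\geq\frac12\log(LP)\,\log\frac1\delta\,\log\log(LP)\\
&\geq\frac\Lambda4\log(LP),
\end{align*}
because $ab\geq(a+b)/2$ for $a,b\geq1$. Lemma \ref{lem:load} concludes the proof.
\end{proof}

The divisibility in Assumption \ref{as:pilots} is not essential. Suppose instead that $N\geq2N_{\rm p}^2W$, and draw the $m_p$ uniformly from the whole frame, conditioned on their cyclic distances being at least $W$. Lemma \ref{lem:rip} applies before conditioning, and the conditioning event has probability at least $1-N_{\rm p}^2W/N\geq1/2$. Part (a) then holds with twice the failure probability.

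\end{document}
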